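# Fisher's exact test and TF–IDF: a uniform formula with geometrically decaying error

Claude

*Autonomous unpublished manuscript*

**Abstract.** TF–IDF is among the most widely used formulas in text analysis. Sheridan, Ahmed and Farooque (2025) gave it a significance testing interpretation, showing that its variant TF–ICF, plus a correction, approximates the negative log $p$-value of a one-tailed Fisher's exact test. Their theorem needs regularity conditions, its error grows logarithmically with document length, and its correction contains a hypergeometric tail. We remove all three limitations. For each integer $r\ge1$ we give an explicit correction, built from log-factorials and at most $3r$ steps of a recurrence, whose error is at most $18r\cdot27^{-r}$ for every term, document and collection. Equivalently, the $p$-value of any $2\times2$ table is obtained from its first summand, to relative error $\epsilon$, in $O(\log(1/\epsilon))$ operations, whatever the size of the table. We prove that no rational correction converges faster than geometrically. We also extend the formula to TF–IDF without idealized assumptions, and determine when TF–IDF alone is asymptotic to the negative log $p$-value.

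## 1 Introduction

*Term frequency–inverse document frequency* (TF–IDF) scores a term highly in a document when the term is frequent there and appears in few other documents. It goes back to Salton and Yang (1973) and remains a standard tool for retrieval, classification and keyword extraction.

Among the explanations offered for its success, that of Sheridan et al. (2025) is based on significance testing. Let $H_{ij}$ be the one-tailed Fisher's exact test $p$-value for the $i$'th term in the $j$'th document. In the notation of Section 2, their main theorem states that
$$-\log H_{ij}\approx \text{TF-ICF}(i,j)+\Phi_{ij},\qquad \Phi_{ij}=n_{ij}\log p_{ij}+(n_j-n_{ij})(p_i-p_{ij})-Q_{ij}.\tag{1}$$
It assumes that $p_{ij}$ is small, that $p_i\ll p_{ij}$, and that $n_j$ and $n_{ij}$ are large. The error includes a term $O(\log n_j)$. The quantity $Q_{ij}$ is the hypergeometric tail beyond $n_{ij}$ divided by a binomial probability, so it is as hard to evaluate as $H_{ij}$.

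This paper replaces $\Phi_{ij}$ with a sequence of explicit corrections $\Phi^{(r)}_{ij}$ satisfying
$$\left|-\log H_{ij}-\text{TF-ICF}(i,j)-\Phi^{(r)}_{ij}\right|\le 18r\cdot 27^{-r}$$
with no regularity conditions. The length of the formula depends on $r$ alone. For example, $r=13$ gives an error below $10^{-16}$ for every $2\times2$ table. In the regime of Eq. (1), the error tends to zero already for $r=1$.

The main contribution is the uniformity of this bound. Near independence, the tail can have on the order of $\sqrt n$ summands of comparable size, so no truncation of fixed length approximates it. We also show that geometric decay is the best possible for corrections of this kind.

Section 2 sets out notation and Section 3 reviews earlier work. Section 4 proves three lemmas, the main result (Theorem 1), two corollaries on TF–IDF, and the lower bound (Theorem 2). Section 5 gives numerical examples, and Section 6 closes with open questions.

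## 2 Background

This section fixes the notation, the term-weightings and the test.

### 2.1 Modeling framework

We use the bag-of-words notation of Sheridan et al. (2025).

| Symbol | Description |
|---|---|
| $d$, $b_i$ | Number of documents, and number containing term $i$ |
| $n_{ij}$, $n_i$ | Count of term $i$ in document $j$, and in the collection |
| $n_j$, $n$ | Length of document $j$, and of the collection |
| $p_{ij}$, $p_i$ | The proportions $n_{ij}/n_j$ and $n_i/n$ |
| $\tilde p_{ij}$ | The proportion $(n_i-n_{ij})/(n-n_j)$ |

Logarithms are natural and $0\log0=0$.

### 2.2 Term-weighting schemes

The weightings of Salton and Yang (1973) and Kwok (1990) are, respectively,
$$\text{TF-IDF}(i,j)=n_{ij}\log(d/b_i),\qquad \text{TF-ICF}(i,j)=n_{ij}\log(n/n_i).$$

### 2.3 Fisher's exact test

A term and a document determine a $2\times2$ table with cells
$$A=n_{ij},\qquad B=n_i-n_{ij},\qquad C=n_j-n_{ij},\qquad D=n-n_i-n_j+n_{ij}.$$
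Put $\Delta=AD-BC=nn_j(p_{ij}-p_i)$. The $p$-value $H=H_{ij}$ is the probability that $n_j$ tokens drawn from the collection without replacement include at least $A$ occurrences of the term. If $A=0$ or $D=0$, then $H=1$ and there is nothing to approximate. We therefore assume $A,D\ge1$ throughout.

Factoring out the first summand gives $H=hS$, where
$$h=\frac{(A+B)!\,(C+D)!\,(A+C)!\,(B+D)!}{n!\,A!\,B!\,C!\,D!},\qquad S=\sum_{l=0}^{\min(B,C)}\prod_{s=1}^{l}\frac{(B-s+1)(C-s+1)}{(A+s)(D+s)}.\tag{2}$$
Define $\ell(k)=\log k!-k\log k+k$. Then $\ell(0)=0$, and Robbins (1955) gives
$$0<\ell(k)-\tfrac12\log(2\pi k)<\frac1{12k}\qquad(k\ge1).\tag{3}$$
Substituting $\log k!=k\log k-k+\ell(k)$ for the nine factorials in $h$ yields the identity
$$-\log h=\text{TF-ICF}(i,j)+n_{ij}\log p_{ij}+\Gamma_{ij},\tag{4}$$
where
$$\begin{aligned}\Gamma_{ij}={}&(n_j-n_{ij})\log\frac{1-p_{ij}}{1-p_i}+(n-n_j)\,\mathrm{KL}(\tilde p_{ij}\,\|\,p_i)\\&+\ell(A)+\ell(B)+\ell(C)+\ell(D)+\ell(n)-\ell(n_i)-\ell(n-n_i)-\ell(n_j)-\ell(n-n_j)\end{aligned}$$
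and $\mathrm{KL}(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. This step is routine. The difficulty lies in approximating $S$.

## 3 Related work

One line of work seeks foundations for TF–IDF. Aizawa (2003) uses mutual information, while Amati and van Rijsbergen (2002) obtain term weights from the logarithm of a binomial probability. Sheridan and Onsjö (2024) found that TF–IDF and Fisher's exact test behave similarly in practice, which motivated Eq. (1). Ahmed et al. (2026) recover TF–IDF variants from a penalized likelihood-ratio test for word burstiness.

A second line concerns the $p$-value itself. Mori and Kawamura (2023) approximate the negative logarithm of the two-sided $p$-value by $n$ times the mutual information, with an explicit $O(\log n)$ error. Hämäläinen (2014) gives upper bounds that are accurate under strong dependence. They can be refined to any accuracy, but at a cost that depends on the table. Saddlepoint approximations (Skovgaard, 1987) have asymptotic guarantees. The intersection inequality proposed by Harremoës (2014) compares a Gaussian tail with two consecutive hypergeometric tails, whose ratio can be arbitrarily large.

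More is known in the binomial limit. McKay (1989) approximates the tail through the Gaussian Mills ratio, with relative error of the order of the reciprocal standard deviation. Zhu, Li and Hayashi (2022) give constant-cost bounds that are tight within a universal factor of $89/44$, and conjecture that their lower bound is tight within $1.26434$. Their aim is the closest to ours. Theorem 1 gives a universal factor arbitrarily close to one, at an optimal order of convergence, for the whole hypergeometric family. We know of no earlier result of this kind for that family.

Several ingredients are classical. The expression of $H$ through two beta variables is due to Altham (1969). Our recurrence is of the type furnished by contiguous relations for ${}_3F_2(1)$, and its continued fraction is an analogue of Laplace's for the Mills ratio and Markov's for binomial tails. We claim no novelty for the recurrence as such. Accelerating convergence with a polynomial that is small on the support of a measure is an idea of Cohen, Rodriguez Villegas and Zagier (2000), in the tradition of Lanczos (1938). Our contribution is a choice of polynomial and scale, together with two moment inequalities, that makes the acceleration uniform over all tables. Theorem 2 is in the spirit of the lower bound of Cody, Meinardus and Varga (1969) for rational approximation of $e^{-x}$.

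## 4 From Fisher's exact test to TF–IDF, uniformly

We first define an approximation $R_r$ to $S$ for each integer $r\ge1$. Three lemmas then lead to the main theorem.

**Case 1: $\Delta\ge0$ and $\min(B,C)<3r$.** The sum in Eq. (2) has at most $3r$ terms, and we set $R_r=S$.

**Case 2: $\Delta\ge0$ and $\min(B,C)\ge3r$.** Let $\alpha_k$ and $\beta_k$ solve
$$(B-k)(C-k)\,y_{k+1}=\big[\Delta+k(n+B+C+1-2k)\big]y_k+k(n+1-k)\,y_{k-1}\tag{5}$$
for $1\le k<3r$, starting from
$$\alpha_0=0,\quad\alpha_1=\frac{AD}{BC},\qquad\beta_0=1,\quad\beta_1=\frac{\Delta}{BC}.$$
All coefficients in Eq. (5) are positive, so $\alpha_k,\beta_k\ge0$. Set
$$\sigma=\sqrt{\frac{BC}{n+1}},\qquad\lambda_k=\binom{3r}{k}\frac{(\sigma\sqrt{8r})^k}{k!},\qquad R_r=\frac{\sum_{k=0}^{3r}\lambda_k\alpha_k}{\sum_{k=0}^{3r}\lambda_k\beta_k}.\tag{6}$$

**Case 3: $\Delta<0$.** Consider the table $(A',B',C',D')=(B+1,A-1,D-1,C+1)$, which has $\Delta'>0$. Its tail event is that at least $B+1$ occurrences of the term fall outside the document, so $H'=1-H$. We set $R_r=(1-h'R_r')/h$, where $h'=hAD/((B+1)(C+1))$.

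Given $h$, each case takes $O(r)$ arithmetic operations and at most one square root.

To analyze Case 2, let $U$ and $W$ be independent positive random variables with joint density
$$c\,\frac{u^{A-1}}{(1+u)^{A+B+1}}\,\frac{w^{C}}{(1+w)^{C+D+1}},\qquad c=\frac{(A+B)!\,(C+D)!}{(A-1)!\,B!\,C!\,(D-1)!}.$$
They are the odds of a $\mathrm{Beta}(A,B+1)$ and a $\mathrm{Beta}(C+1,D)$ variable. Put
$$\Omega=U/W,\qquad\mu_k=\mathbb E\big[(1-\Omega)^k;\ \Omega<1\big].$$

**Lemma 1.** *Suppose $B,C\ge1$. Then $\mu_0=H$ and $BC\mu_1+\Delta\mu_0=ADh$. Moreover, for every $k\ge1$,*
$$(B-k)(C-k)\mu_{k+1}+\big[\Delta+k(n+B+C+1-2k)\big]\mu_k=k(n+1-k)\mu_{k-1}.\tag{7}$$

*Proof.* Give the $n$ tokens independent uniform labels and draw the $A+C$ tokens with the smallest labels. The draw contains at least $A$ occurrences of the term exactly when the $A$'th smallest of the $A+B$ term labels is below the $(C+1)$'th smallest of the other $C+D$ labels. These order statistics have the two beta distributions above. Hence $H=\mathbb P(U<W)=\mu_0$.

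Next we show that, for every integer $l\ge0$,
$$\mathbb E\big[(A+l)(D+l)\Omega^l-(B-l)(C-l)\Omega^{l+1};\ \Omega<1\big]=ADh.\tag{8}$$
Let $f(u)=u^{A+l}(1+u)^{-A-B}$ and $g(w)=w^{C-l}(1+w)^{-C-D}$. Then
$$f'(u)=\frac{u^{A+l-1}\,[A+l-(B-l)u]}{(1+u)^{A+B+1}},\qquad -g'(w)=\frac{w^{C-l}\,[D+l-(C-l)/w]}{(1+w)^{C+D+1}}.$$
The left side of Eq. (8) therefore equals
$$c\iint_{0<u<w}\left\{(D+l)f'(u)\frac{g(w)}{1+w}-(B-l)\frac{f(u)}{1+u}\,g'(w)\right\}du\,dw.$$
On $u<w$, each of the two terms is bounded in absolute value by a constant times $(1+u)$ times the joint density. Each is thus integrable, since $B\ge1$ gives $\mathbb EU<\infty$. Integrate the first term over $u\in(0,w)$ and the second over $w\in(u,\infty)$. As $f(0)=g(\infty)=0$, the result is
$$c\,(B+D)\int_0^\infty\frac{x^{A+C}}{(1+x)^{n+1}}\,dx=c\,\frac{(A+C)!\,(B+D)!}{n!}=ADh.$$

Now write $\theta=x\,\frac{d}{dx}$ and define, for polynomials $q$,
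$$\mathcal Lq=(1-x)\,\theta^2q+\big(A+D+(B+C)x\big)\,\theta q+(AD-BCx)\,q.$$
We have $\mathcal Lx^l=(A+l)(D+l)x^l-(B-l)(C-l)x^{l+1}$. By Eq. (8) and linearity,
$$\mathbb E[(\mathcal Lq)(\Omega);\ \Omega<1]=ADh\,q(1).$$
Take $q=v^k$ with $v=1-x$. The three coefficients of $\mathcal L$ become $v$, $n-(B+C)v$ and $\Delta+BCv$, while
$$\theta v^k=k(v^k-v^{k-1}),\qquad\theta^2v^k=k\big[kv^k-(2k-1)v^{k-1}+(k-1)v^{k-2}\big].$$
Collecting powers of $v$ gives
$$\mathcal Lv^k=(B-k)(C-k)v^{k+1}+\big[\Delta+k(n+B+C+1-2k)\big]v^k-k(n+1-k)v^{k-1}.$$
Since $q(1)=1$ for $k=0$ and $q(1)=0$ for $k\ge1$, both remaining claims follow. ∎

The next two lemmas compare the table with a Gaussian variable, once from above and once from below. Let $V\ge0$ have the conditional distribution of $\sigma(1-\Omega)$ given $\Omega<1$, so that $\mathbb EV^k=\sigma^k\mu_k/H$.

**Lemma 2.** *If $B,C\ge1$ and $\Delta\ge0$, then $\mathbb Ee^{tV}\le2e^{t^2/2}$ for all $t\ge0$.*

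*Proof.* Eq. (7) rearranges to
$$BC\mu_{k+1}+\Delta\mu_k=k\big\{(n+1)(\mu_{k-1}-\mu_k)-(B+C)(\mu_k-\mu_{k+1})-k(\mu_{k-1}-2\mu_k+\mu_{k+1})\big\}.$$
The $\mu_k$ are the moments of a positive measure on $[0,1]$. Hence $\mu_k$, $\mu_k-\mu_{k+1}$ and $\mu_{k-1}-2\mu_k+\mu_{k+1}$ are nonnegative, and so $BC\mu_{k+1}\le k(n+1)\mu_{k-1}$. This says that $\mathbb EV^{k+1}\le k\,\mathbb EV^{k-1}$. By induction, $\mathbb EV^{2l}\le(2l)!/(2^l\,l!)$. Summing the series for $\cosh$ gives $\mathbb Ee^{tV}\le2\,\mathbb E\cosh(tV)\le2e^{t^2/2}$. ∎

**Lemma 3.** *In Case 2, put $z=\Delta/\sqrt{(n+1)BC}$. Then*
$$\sum_{k=0}^{3r}\lambda_k\beta_k\ge\frac{e^r}{6.4\,r}\,\max\{3,\ z/\sqrt r\}^{3r}.$$

*Proof.* Let $\gamma_k=\sigma^k\beta_k$, so that $\gamma_0=1$ and $\gamma_1=z$. For $1\le k<3r$,
$$\frac{\sigma[\Delta+k(n+B+C+1-2k)]}{(B-k)(C-k)}\ge\frac{\sigma\Delta}{BC}=z,\qquad\frac{\sigma^2(n+1-k)}{(B-k)(C-k)}=\frac{1-k/(n+1)}{(1-k/B)(1-k/C)}\ge1.$$
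Eq. (5) thus gives $\gamma_{k+1}\ge z\gamma_k+k\gamma_{k-1}$. It follows that $\gamma_{2r}\ge(2r)!/(2^r\,r!)$ and $\gamma_{3r}\ge z^{3r}$. By Eq. (3),
$$\lambda_{2r}\beta_{2r}\ge\frac{(3r)!\,(4r)^r}{(2r)!\,(r!)^2}\ge\frac{\sqrt{3/2}\;e^{-5/24}}{2\pi r}\,(27e)^r\ge\frac{e^r}{6.4\,r}\,3^{3r}$$
and
$$\lambda_{3r}\beta_{3r}\ge\frac{(z\sqrt{8r})^{3r}}{(3r)!}\ge\frac{e^{r-1/36}}{\sqrt{6\pi r}}\left(\frac{e^{2/3}\sqrt8}{3}\cdot\frac z{\sqrt r}\right)^{3r}\ge\frac{e^r}{6.4\,r}\left(\frac z{\sqrt r}\right)^{3r}.$$
All other summands are nonnegative. ∎

We can now relate Fisher's exact test to TF–ICF.

**Theorem 1.** *For an integer $r\ge1$, let $\Phi^{(r)}_{ij}=n_{ij}\log p_{ij}+\Gamma_{ij}-\log R_r$. For every term and document with $H_{ij}<1$, in every collection,*
$$-\log H_{ij}=\text{TF-ICF}(i,j)+\Phi^{(r)}_{ij}+\varepsilon^{(r)}_{ij},\qquad\big|\varepsilon^{(r)}_{ij}\big|\le18r\cdot27^{-r}.\tag{9}$$
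*If $p_{ij}>p_i$, then also*
$$\big|\varepsilon^{(r)}_{ij}\big|\le18r\left(\frac{r\,p_i}{n_j(p_{ij}-p_i)^2}\right)^{3r/2}.\tag{10}$$

*Proof.* By Eq. (4), $\varepsilon^{(r)}_{ij}=\log(R_r/S)$. This vanishes in Case 1.

In Case 2, the plan is to express the relative error through a Laguerre polynomial. By Lemma 1, the sequence $(-1)^k\mu_k$ solves Eq. (5), with initial values $H$ and $(\Delta H-ADh)/(BC)$. Therefore
$$(-1)^k\mu_k=H\beta_k-h\alpha_k\qquad(0\le k\le3r).$$
Multiply by $\lambda_k$, sum over $k$, and divide by $H\sum_k\lambda_k\beta_k$. With $L_K(x)=\sum_{k=0}^K\binom Kk(-x)^k/k!$ denoting the Laguerre polynomial, we obtain
$$1-\frac{R_r}{S}=\frac{\mathbb E\,L_{3r}(\sqrt{8r}\,V)}{\sum_k\lambda_k\beta_k}.$$
We use the classical inequality $|L_K(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, Section 7.21). With Lemma 2, it bounds the numerator in absolute value by $\mathbb Ee^{\sqrt{2r}\,V}\le2e^r$. Lemma 3 then gives
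$$\left|\frac{R_r}{S}-1\right|\le12.8\,r\,\max\{3,\ z/\sqrt r\}^{-3r}\le12.8\,r\cdot27^{-r}<\frac12.\tag{11}$$

In Case 3, we first check that $H\ge1/2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If such a sum has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). Here the mean $n_in_j/n$ exceeds $A$. Lowering the success probabilities until the mean equals $A$ can only decrease the probability of at least $A$ successes, so $H\ge1/2\ge H'$. Cases 1 and 2, applied to the primed table, now give
$$\left|\frac{R_r}S-1\right|=\frac{|H'-h'R_r'|}{H}\le12.8\,r\cdot27^{-r}.$$

Thus $R_r>0$ in all cases. Since $|\log(1+x)|\le(2\log2)|x|$ for $|x|\le1/2$, and $25.6\log2<18$, Eq. (9) follows.

Finally, $(n+1)B\le(n+1)(n_i-1)\le nn_i$ and $C\le n_j$. In Case 2 we therefore have $z^2\ge n_j(p_{ij}-p_i)^2/p_i$, and the first inequality in Eq. (11) yields Eq. (10). ∎

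In the regime of Eq. (1), the bound (10) with $r=1$ is $O\big((p_i/(n_{ij}p_{ij}))^{3/2}\big)$, which tends to zero.

To pass to TF–IDF, define
$$\kappa_{ij}=\frac{n_{ij}/(n_i/b_i)}{n_j/(n/d)}.$$
The numerator compares the term's count with its average over the documents that contain it. The denominator compares the document's length with the average length. Both corollaries of Sheridan et al. (2025) assume equal lengths and equal nonzero counts, which forces $\kappa_{ij}=1$. Neither assumption is needed here.

**Corollary 1.** *Let $\Psi^{(r)}_{ij}=n_{ij}\log\kappa_{ij}+\Gamma_{ij}-\log R_r$. In the setting of Theorem 1, and with the same error term,*
$$-\log H_{ij}=\text{TF-IDF}(i,j)+\Psi^{(r)}_{ij}+\varepsilon^{(r)}_{ij}.$$

*Proof.* Since $p_{ij}/p_i=\kappa_{ij}\,d/b_i$, we have
$$\text{TF-ICF}(i,j)+n_{ij}\log p_{ij}=n_{ij}\log(p_{ij}/p_i)=\text{TF-IDF}(i,j)+n_{ij}\log\kappa_{ij}.\tag{12}$$
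Substitute this into Eq. (9). ∎

Eq. (12) and two elementary estimates also determine when the correction can be dropped.

**Corollary 2.** *Consider any sequence of collections, terms and documents with $p_{ij}\ge p_i$ and $H_{ij}<1$.*

1. *If $b_i/d\to0$, then $-\log H_{ij}\sim\text{TF-IDF}(i,j)$ if and only if $\log\kappa_{ij}=o(\log(d/b_i))$.*
2. *If $p_i\to0$, then $-\log H_{ij}\sim\text{TF-ICF}(i,j)$ if and only if $\log p_{ij}=o(\log(1/p_i))$.*

*Proof.* A union bound over sets of $A$ positions in the document gives $H\le\binom{n_j}{A}p_i^A\le(ep_i/p_{ij})^A$. In the other direction, using $(k/A)^A\le\binom kA\le(ek/A)^A$,
$$H\ge h=\frac{\binom{n_i}A\binom{n_j}A}{\binom nA}\prod_{s=1}^B\frac{D+s}{C+D+s}\ge\left(\frac{p_i}{e\,p_{ij}}\right)^Ae^{-BC/D}.$$
As $BC/D\le A$, these bounds imply
$$-1\le\frac{-\log H_{ij}}{n_{ij}}-\log\frac{p_{ij}}{p_i}\le2.$$
Divide by $\log(d/b_i)$ or by $\log(1/p_i)$ and apply Eq. (12). ∎

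We next show that the order of convergence in Theorem 1 cannot be improved. Call a positive function $R$ on the tables with $\Delta\ge0$ a *rational correction of degree $N$* if, for each fixed $(B,C,n)$, it is a ratio of two real polynomials of degree at most $N$ in the term frequency $A$. The coefficients may depend on $(B,C,n)$ in any way.

Our $R_r$ has degree $6r$ in this sense. In Case 1 this is visible from Eq. (2). In Case 2, $\alpha_k$ and $\beta_k$ have degree at most $k$ in $\Delta$, which is quadratic in $A$.

**Theorem 2.** *If a rational correction $R$ of degree $N\ge1$ satisfies $|\log(R/S)|\le\epsilon$ for all tables with $\Delta\ge0$, then $\epsilon\ge e^{-430N}$. Hence the least degree achieving uniform error $\epsilon$ is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* We may assume $0<\epsilon\le1/2$, so that $|R/S-1|\le\delta:=2\epsilon\le1$. We pass to a Gaussian limit and show that the limiting function grows too fast on the negative axis to be close to a rational function on the positive axis.

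For an integer $M$, take $B=C=2M$, $A=M+x$ and $D=4M-x$ with $0\le x\le3M$. Then $n=9M$ and $\Delta=x(3M-x)\ge0$. Fix $t\ge0$, put $x=\lfloor2t\sqrt M\rfloor$ and $\tau=2\sqrt M/3$, and let $M\to\infty$. For $s=O(\sqrt M)$, the logarithm of the $s$'th factor in Eq. (2) is
$$-\frac{3x+9s}{4M}+O(1/M)=-\frac t\tau-\frac s{\tau^2}+O(1/M).$$
The summand with $l=\lfloor v\tau\rfloor$ therefore tends to $e^{-tv-v^2/2}$. Since $BC\le AD$, the $l$'th summand is at most $\prod_{s\le l}(1-(s-1)/B)\le e^{-l(l-1)/(4M)}$. Dominated convergence gives
$$\frac{S}{\tau\sqrt{\pi/2}}\to Y(t):=\mathbb Ee^{-t|Z|},\qquad Z\sim\mathcal N(0,1).$$

For each $M$, write $R/(\tau\sqrt{\pi/2})$ as a ratio $P_M/G_M$ of polynomials in $x/(2\sqrt M)$, scaled so that their joint coefficient vector has unit length. Along a subsequence the coefficients converge. The limits $P$ and $G$ have degree at most $N$, are not both zero, and satisfy
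$$|P-GY|\le\delta\,|G|\,Y\quad\text{on }[0,\infty).$$
In particular $G\ne0$. Put $T=\sqrt{12N}$ and rescale the pair so that $\max_{[0,T]}|G|=1$. The function $F=P-GY$ is entire. On $[0,T]$ we have $0<Y\le1$, and hence $|F|\le\delta$ and $|P|\le2$.

For an interval of length $T$, let $E_\rho$ be the ellipse with foci at its endpoints and semi-major axis $T(\rho+\rho^{-1})/4$. Bernstein's inequality states that a polynomial of degree at most $N$ bounded by $1$ on the interval is bounded by $\rho^N$ on and inside $E_\rho$.

Each of $[0,T]$ and $[-2T,-T]$ lies inside the ellipse $E_{10}$ of the other. So some $t_0\in[-2T,-T]$ has $|G(t_0)|\ge10^{-N}$, while $|P(t_0)|\le2\cdot10^N$. Also $Y(t_0)\ge\mathbb Ee^{TZ}=e^{6N}$. Consequently
$$|F(t_0)|\ge40^N-2\cdot10^N\ge1.$$
By the maximum principle, $\max|F|\ge1$ on the ellipse $E_{10}$ of $[0,T]$.

On the ellipse $E_{20}$ of $[0,T]$ we have $\operatorname{Re}t\ge-4.52\,T$. There $|Y(t)|\le2e^{(4.52T)^2/2}\le2e^{123N}$, and so
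$$|F|\le2\cdot20^N(1+e^{123N})\le e^{128N}.$$

The map $w\mapsto T(w+w^{-1}+2)/4$ sends the circles of radii $1$, $10$ and $20$ onto $[0,T]$, $E_{10}$ and $E_{20}$. Hadamard's three-circles theorem, applied to $F$ composed with this map, gives
$$0\le\log2\cdot\log\delta+128N\log10.$$
Thus $\delta\ge e^{-426N}$ and $\epsilon\ge e^{-430N}$. The matching upper bound on the degree is Theorem 1. ∎

We end the section by comparing $\Phi^{(r)}_{ij}$ with $\Phi_{ij}$. The first two components of $\Phi^{(r)}_{ij}$ correspond to the first two of $\Phi_{ij}$, and $-\log R_r$ takes the place of $-Q_{ij}$. The $\ell$ terms account for the logarithmic error in Eq. (1).

The divergence term in $\Gamma_{ij}$ has no counterpart in $\Phi_{ij}$. It records that occurrences inside the document deplete the rest of the collection, which matters for bursty terms. For example, take $n_i=n_{ij}=A$, $n_j=A^2$ and $n=A^4$ with $A\to\infty$. Then $p_i\ll p_{ij}\ll1$ and $Q_{ij}=0$, yet
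$$-\log H_{ij}=\sum_{s=0}^{A-1}\log\frac{A^4-s}{A^2-s}=2A\log A+O(1),$$
whereas $\text{TF-ICF}(i,j)+\Phi_{ij}=2A\log A-A+O(1)$. Eq. (1) is derived by letting $n\to\infty$ with the other parameters fixed, and this example shows that its logarithmic error is not uniform.

## 5 Numerical examples

We illustrate Theorem 1 at its lowest order, $r=1$. The first two settings below come from Sheridan et al. (2025), whose reported values give the error of Eq. (1).

| $(n,\ n_i,\ n_j,\ n_{ij})$ | $-\log H_{ij}$ | $S$ | $R_1$ | Error of Eq. (1) | Error of Eq. (9) |
|---|---|---|---|---|---|
| (1000, 150, 100, 25) | 5.5429 | 1.80231 | 1.80247 | 0.83 | $9\times10^{-5}$ |
| (10000, 125, 75, 7) | 10.1385 | 1.11211 | 1.11201 | 1.66 | $9\times10^{-5}$ |
| (40000, 20000, 20000, 10000) | 0.6852 | 63.167 | 61.976 | not applicable | 0.019 |

The third setting has $p_{ij}=p_i$, and symmetry gives $H=(1+h)/2$. The first six summands of Eq. (2) recover less than a tenth of $S$. By contrast, Eq. (6) with $r=2$ gives $R_2=63.165$, an error of about $3\times10^{-5}$ in the term weight. In all three settings the error is far below the guaranteed bound.

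## 6 Conclusion

The negative log $p$-value of Fisher's exact test equals TF–ICF, or TF–IDF, plus an explicit correction of length $O(r)$, up to an error of at most $18r\cdot27^{-r}$. This holds for rare and common terms, short and long documents, and collections of any size. Geometric decay is optimal among rational corrections.

Two questions remain open. The first is the best base of the geometric rate, since the constants in Theorems 1 and 2 are far apart. The second is whether a similar formula holds under a null model that allows for burstiness, such as the Dirichlet-multinomial model suggested by Sheridan et al. (2025). Its marginal tails also compare two beta variables, but a small non-integer shape parameter falls outside the argument given here.
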